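\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Closed Form Estimates in Curved Exponential Families:\\
A Classification of Relational Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines all relational models whose maximum likelihood estimate is a rational function of the data. These are the log-linear models with an arbitrary 0-1 model matrix. The generalized odds ratios may be fixed at any values, and the overall effect may be absent, in which case a model for probabilities is a curved exponential family. A rational estimate is shown to exist in exactly two situations. Either the cells are the cycles of a directed graph without two disjoint cycles, possibly refined by further non-recursive choices, or the model is such a refinement of one of two exceptional curved models on four cells. In both situations the estimate is given explicitly. For intensities, a rational estimate requires the overall effect.
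\end{abstract}

\section*{Introduction}

The subject of this paper is the log-linear model
\begin{equation}\label{model}
\log \boldsymbol\delta=\log \boldsymbol c+\mathbf A'\boldsymbol\beta ,
\end{equation}
in which $\boldsymbol\delta$ contains cell probabilities or Poisson intensities, $\boldsymbol c$ is a fixed positive vector, and $\mathbf A$ is any matrix of zeros and ones without a zero column. For $\boldsymbol c=\boldsymbol 1$, this is the relational model of \citet{KRD}. Other choices of $\boldsymbol c$ prescribe other values for the generalized odds ratios, and the same name will be used for them.

Such models arise when the cells are combinations of features and only some combinations can occur, as in the independence model of \citet{AS}. The vector $\boldsymbol 1$ then need not lie in the row space of $\mathbf A$. If it does not, the model has no overall effect, and its version for probabilities is a curved exponential family. \citet{KR} showed that the classical scaling algorithms fail for these families, and obtained the maximum likelihood estimate (MLE) from two nested iterations. Further algorithms are due to \citet{Forcina} and \citet{KK}.

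For conventional tables, it is known when iteration is unnecessary: an undirected graphical model has a rational MLE if and only if it is decomposable \citep{Haberman,GMS}. The same question has been answered for two-way quasi-independence \citep{CS} and for toric surfaces \citep{BRS}. Sufficient conditions in higher dimensions were given by \citet{DDPS}, \citet{CLR} and \citet{DLL}. All of these results assume the overall effect. Without it, individual closed form examples are known \citep[cf.][]{KK}. \citet{Huh} and \citet{DMS}, following \citet{Kapranov}, described the shape that any rational MLE must have, but this does not tell which matrices $\mathbf A$ admit one. The present paper answers the question for every model of type (\ref{model}). Throughout, closed form means rational.

In Section \ref{prelim}, the product representation of a rational MLE is recalled, and its behavior near the boundary of the cone of sufficient statistics is worked out.

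In Section \ref{families}, two classes of models with a rational MLE are constructed. The first is built on directed graphs in which any two cycles meet. The second is built on two models with three features and four cells. The main result, Theorem \ref{main}, states that there are no others.

The proof occupies the remaining sections. In Section \ref{binary}, the directed graph is recovered from the estimate, provided that each linear factor of the estimate takes only one non-zero value on the cells. In Section \ref{classif}, it is shown that a relational model with a rational MLE either has this property or belongs to the second class.

\section{Preliminaries}\label{prelim}

Cells with equal columns in $\mathbf A$ have probabilities in fixed proportions. They may be merged, and their weights $c_i$ added, without affecting the rationality of the MLE. A cell can then be identified with its column.

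The proofs need a somewhat wider setting. A \emph{model} of \emph{rank} $d$ is given by finitely many vectors $a$, the cells, with weights $c_a>0$. The cells span a $d$-dimensional real space $L$, generate a lattice, and lie in an open half-space. The model consists of the probability vectors $p_a=c_ae^{\beta(a)}$, where $\beta\in L^*$. An \emph{overall effect} is a linear form $\omega$ equal to $1$ on every cell. The model is \emph{relational} if $L^*$ is spanned by forms taking only the values $0$ and $1$ on the cells. Such forms will be called \emph{rows}.

With $d$ independent rows as coordinates, a relational model is described by the equation
$$f(\theta):=\sum_a c_a\theta^a=1,$$
and $f$ is multi-affine, that is, of degree at most one in each variable. The polynomial $1-f$ is irreducible. Indeed, in a factorization $(1-f')(1-f'')$ the two factors would involve disjoint sets of variables, $f'$ and $f''$ would have positive coefficients, and the terms of $f'f''$ would have the wrong sign.

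Let $C$ be the cone generated by the cells. A positive observed distribution $q$ has the sufficient statistic $t=\sum q_aa$ in the interior of $C$. The MLE maximizes $\beta(t)$ on the strictly convex set $\sum c_ae^{\beta(a)}\le1$. It is the unique distribution $p(t)$ in the model with
\begin{equation}\label{birch}
\sum_a p_a(t)\,a=\gamma(t)\,t
\end{equation}
for some $\gamma(t)>0$, the adjustment factor \citep[cf.][]{KRD}. The function $p(t)$ is real analytic and homogeneous of degree zero. The model is called \emph{rational} if $p(t)$ is a rational function.

The first lemma is the Horn uniformization of \citet{Kapranov} and \citet{Huh}. A short proof is included.

\begin{lemma}\label{horn}
For a rational model, there is a unique finite set of pairwise non-proportional, non-zero linear forms $b$, integer valued on the cells, such that
\begin{equation}\label{product}
p_a(t)=\lambda_a\prod_b|b(t)|^{b(a)}
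\end{equation}
with constants $\lambda_a>0$. These forms add up to zero, and none of them changes sign on $C$.
\end{lemma}

\begin{proof}
Let $R$ be an irreducible complex polynomial. Linear relations among the cells give multiplicative relations among the $p_a/c_a$. Hence the order of $p_a$ along $R=0$ equals $b_R(a)$ for a linear form $b_R$. By (\ref{birch}),
$$\langle d\beta,t\rangle=\gamma^{-1}d\sum_a p_a=0 .$$
The residue of the left-hand side along $R=0$ is $b_R(t)$. So either $b_R=0$, or $R$ is proportional to $b_R$. This gives (\ref{product}) and its uniqueness. The forms add up to zero by homogeneity. They keep their signs because $0<p_a\le1$ in the interior of $C$.
\end{proof}

The forms $b$ are the \emph{Horn forms} of the model. Each is \emph{positive} or \emph{negative}, according to its sign on $C$. To \emph{merge} a list of forms means to add up the proportional ones and to discard zero sums. For a face $G$ of $C$, let $\rho_G$ be the sum of the Horn forms that vanish on $G$.

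The next lemma describes the estimate near a face. For models with the overall effect, the rationality in part (i) is due to \citet{CS}.

\begin{lemma}\label{faces}
Consider a rational model of rank at least two and a face $G$, with $0\ne G\ne C$.
\begin{enumerate}[(i)]
\item The cells in $G$ form a rational model. Its Horn forms are obtained by restricting the Horn forms to $G$ and merging them.
\item $\rho_G(a)\ge1$ for every cell $a\notin G$. Modulo the span of $G$, the cells with $\rho_G(a)=1$ generate the image of $C$ and, with suitable weights, form a rational model, the \emph{figure at} $G$. Its Horn forms are obtained by merging $-\rho_G$ with the Horn forms that vanish on $G$.
\item The positive Horn forms correspond one-to-one to the facets of $C$. Each vanishes on its facet and takes the value $1$ on some cell.
\item If there is an overall effect $\omega$, then $-m\omega$ is a Horn form for some integer $m\ge1$.
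\item Let $G$ be the facet of the positive form $\ell$, and let $\ell(w)=1$. If $\beta_G$ and $\gamma_G$ denote the estimate and the adjustment factor of the model on $G$ at $t$, then
\begin{equation}\label{first}
\frac1{\gamma_G}\sum_{\ell(a)=1}c_ae^{\beta_G(a-w)}
=\mathrm{const}\cdot\prod_{b\ne\ell}|b(t)|^{-b(w)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take $t$ in the relative interior of $G$ and $s$ in the interior of $C$. By (\ref{product}), as $\epsilon\to0$,
$$p_a(t+\epsilon s)=\epsilon^{\rho_G(a)}\Big(\pi_a(t)\prod_{b|_G=0}|b(s)|^{b(a)}+o(1)\Big),\qquad \pi_a(t)>0 .$$
Applying to (\ref{birch}) a form that is positive on all cells shows that $\gamma$ stays between two positive constants. Applying a non-negative form that cuts out $G$ then shows that $p_a=O(\epsilon)$ for $a\notin G$. Thus $\rho_G(a)\ge1$ for these cells. The limits $\pi_a(t)$, $a\in G$, solve (\ref{birch}) for the model on $G$, which proves (i).

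Reduce (\ref{birch}) modulo the span of $G$ and divide by $\epsilon$. In the limit,
\begin{equation}\label{figure}
\sum_{\rho_G(a)=1}\pi_a(t)\prod_{b|_G=0}|b(s)|^{b(a)}\;\bar a=\gamma_G(t)\,\bar s .
\end{equation}
So these $\bar a$ generate the image of $C$. The coefficients on the left add up to $\gamma_G(t)\rho_G(s)$. After division by this total, they solve (\ref{birch}) for the cells $\bar a$ with weights $\pi_a(t)$, added over equal images. This proves (ii).

By (ii), every facet has a positive Horn form that vanishes on it and attains the value $1$. Conversely, let $b$ be a positive Horn form with zero face $G$. If $G=0$, all the rational functions $p_a$ vanish on the hyperplane $b=0$, although their sum is $1$. So $G\ne0$. The left-hand side of (\ref{figure}), as a rational function of $s$, vanishes on $b=0$. Hence $\bar s=0$ there, and $G$ is a facet. This proves (iii).

With an overall effect, (\ref{birch}) reads $\sum p_aa=t/\omega(t)$, which has a pole along $\omega=0$. This gives (iv). For (v), apply $\ell$ to (\ref{birch}), use $e^{\beta(w)}=\mathrm{const}\cdot\prod_b|b|^{b(w)}$, divide by $\ell(t)$, and let $t$ approach $G$.
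\end{proof}

Horn forms may cancel when they are restricted to a face. The next lemma limits this cancellation.

\begin{lemma}\label{cancel}
Consider a rational model.
\begin{enumerate}[(i)]
\item Let $G$ be the facet of $\ell$. If a non-empty set of Horn forms has proportional non-zero restrictions to $G$ that add up to zero, then the sum of these forms is a negative multiple of $\ell$.
\item Let $H$ be a face of codimension at least two, and $b$ a Horn form not vanishing on $H$. Then some facet containing $H$ has a Horn form whose restriction to $H$ is a non-zero multiple of $b|_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set contains forms of both signs. Let $\ell'$ be a positive one. Any other member is $\pm(\alpha\ell'+\alpha'\ell)$, where the form in parentheses is non-negative on $C$, $\alpha>0$ and $\alpha'\ne0$. Evaluation on the facet of $\ell'$ gives $\alpha'>0$. Such a form does not vanish on a facet, so the sign is minus. The claim follows by summation.

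(ii) Let $B$ be the set of Horn forms that restrict to non-zero multiples of $b|_H$. If the claim fails, then on each facet containing $H$ the set $B$ splits into sets as in (i). The sum of $B$ is then a negative multiple of the form of each such facet. This is impossible, because there are at least two of them.
\end{proof}

One fact about polytopes will be used repeatedly. If an affine form is non-negative on a polytope, the vertices where it is positive induce a connected subgraph of the edge graph. Indeed, an increasing path leads from each of them to the face where the form is largest. The same holds for the extreme rays of $C$, two of which are \emph{adjacent} if they span a face.

\section{Which relational models can be fitted without iteration?}\label{families}

A \emph{network} has a finite set of nodes, divided into \emph{main} and \emph{auxiliary} ones, and a finite non-empty set of arcs. Each arc has one tail and a set of heads, and every node is a tail. An arc with a main tail has exactly one main head, and an arc with an auxiliary tail has none. The arcs with main tails thus form a directed graph, the \emph{main digraph}, in which loops and parallel arcs are allowed.

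A \emph{tour} is obtained from a directed cycle of the main digraph by adding, as long as necessary, one outgoing arc at each auxiliary node that is a head of an arc already included. A network is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(N1)] The auxiliary nodes can be ordered so that every arc with an auxiliary tail has all its heads after its tail.
\item[(N2)] Any two directed cycles of the main digraph have a common node.
\item[(N3)] Every arc lies in a tour, and no two arcs of a tour have a common head.
\end{enumerate}
The \emph{tour model} of an admissible network is the relational model with $\boldsymbol c=\boldsymbol1$ whose matrix is the incidence matrix of arcs against tours.

Digraphs with property (N2) are called intercyclic. They were studied by \citet{Thomassen} and described completely by \citet{McCuaig}. The auxiliary part of a network is a non-recursive system of choices, of the kind used in case-factor diagrams \citep{MCP} and in toric staged trees \citep{DDPS}. The proof below adapts the argument behind the Markov chain tree theorem \citep[cf.][]{AT}.

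\begin{proposition}\label{tour}
In a tour model, let $t_e$ and $t_v$ be the observed proportions of tours that use the arc $e$ and visit the node $v$. Then the MLE is
\begin{equation}\label{tourMLE}
\hat p_a=\prod_{e\in a}\frac{t_e}{t_{\mathrm{tail}(e)}} .
\end{equation}
\end{proposition}

\begin{proof}
Choose one outgoing arc at every node, independently, with probabilities $P_e=t_e/t_{\mathrm{tail}(e)}$. The chosen main arcs contain a cycle. Two such cycles would be disjoint, so by (N2) there is only one. Hence the chosen arcs contain exactly one tour, and (\ref{tourMLE}) is its distribution. In particular, $\hat p$ belongs to the model.

Let $m_e$ and $m_v$ be the probabilities that this tour uses $e$ and visits $v$. A main node is visited if and only if the arcs chosen at the other nodes contain no cycle. Whether an auxiliary node is visited depends on the main nodes and the earlier auxiliary ones. In both cases the event is independent of the choice at the node itself, so $m_e=m_{\mathrm{tail}(e)}P_e$. By (N3), both $(m_v)$ and $(t_v)$ solve
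$$z_v=\sum_{e:\ v\text{ is a head of }e}z_{\mathrm{tail}(e)}P_e .$$
The main digraph is strongly connected, by (N2) and (N3). Together with (N1), this makes the solution unique up to a factor. Thus $m_e=\gamma t_e$ for all $e$, which is (\ref{birch}).
\end{proof}

For example, the complete digraph on three nodes has three cycles of length two and two of length three. Its tour model is given by the non-homogeneous constraint $p_1p_2p_3=p_4p_5$, so it is curved. Its MLE is
$$\hat p_1=\frac{(q_1+q_4)(q_1+q_5)}{(1-q_2)(1-q_3)},\qquad
\hat p_4=\prod_{i=1}^3\frac{q_i+q_4}{1-q_i},$$
and symmetrically for the other cells. More generally, for odd $n\ge 3$, take the arcs $i\to i+1$ and $i\to i+2$ modulo $n$. Every cycle has more than $n/2$ nodes, so (N2) holds. No node lies on all cycles, so by (\ref{tourMLE}) and Lemma \ref{faces}(iv) the model is curved.

The second class starts from two curved models, the \emph{cores}, with the polynomials
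$$\Phi_1=x_1x_2+x_1x_3+x_2x_3+2x_1x_2x_3,\qquad
\Phi_2=x_1x_2+x_1x_3+x_2x_3+2x_1 .$$
Both come from the determinant of a symmetric $3\times3$ matrix, a classical discriminant \citep[cf.][]{GKZ}. With $u_i=x_i/(1+x_i)$,
$$1-\Phi_1=(1-u_1-u_2-u_3)\prod_i(1+x_i).$$
The first core is therefore parameterized by the plane $u_1+u_2+u_3=1$, and (\ref{birch}) holds with
\begin{equation}\label{plane}
t_i=u_i(1-u_i),\qquad \gamma=\prod_i(1+x_i)=\prod_i(1-u_i)^{-1}.
\end{equation}
Since $t_1+t_2-t_3=2u_1u_2$, the estimate is
$$\hat x_1=\frac{(t_1+t_2-t_3)(t_1-t_2+t_3)}{2t_1(-t_1+t_2+t_3)},$$
and symmetrically for $\hat x_2$ and $\hat x_3$. The involution
\begin{equation}\label{invol}
h\mapsto -x_2x_3\,h(-x_1,1/x_2,1/x_3)
\end{equation}
of multi-affine polynomials exchanges $1-\Phi_1$ and $1-\Phi_2$. So the second core is parameterized by the same plane, with the signs of $t_2$ and $t_3$ reversed in (\ref{plane}). Its estimate is
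$$\hat x_1=\frac{(t_1+t_2-t_3)(t_1-t_2+t_3)}{2t_1(t_1+t_2+t_3)},\qquad
\hat x_2=\frac{2t_2(t_1+t_2-t_3)}{(t_1-t_2+t_3)(t_1+t_2+t_3)},$$
and symmetrically for $\hat x_3$.

Each core has three Horn forms of type $\pm t_i$ and three \emph{mixed} Horn forms. The mixed forms are $t_1+t_2-t_3$ and $t_1-t_2+t_3$, together with $-t_1+t_2+t_3$ for $\Phi_1$, and $-t_1-t_2-t_3$ for $\Phi_2$. A linear form will be called \emph{two-valued} if it takes at most one non-zero value on the cells. The linear relation among the four cells shows that the two-valued forms on a core are exactly the multiples of $t_1$, of $t_2$ and of $t_3$.

An \emph{exceptional model} is one with the polynomial
$$\Phi_k(g_1,g_2,g_3),\qquad k=1\text{ or }2,$$
where $g_1,g_2,g_3$ are polynomials, in disjoint sets of variables, of tour models with overall effects $\omega_1,\omega_2,\omega_3$. In words, a set of features is drawn from the core, and for each feature $i$ that is present, a cell is drawn independently from the $i$-th tour model. The likelihood factorizes accordingly. The MLE is thus the estimate for the core at $(\omega_1(t),\omega_2(t),\omega_3(t))$, multiplied by (\ref{tourMLE}) for each feature present, and it is rational. Its Horn forms are three mixed forms in the $\omega_i$, and two-valued forms, each of which involves only one of the three factors.

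The main result says that the two classes are exhaustive.

\begin{theorem}\label{main}
Let $\mathbf A$ be a 0-1 matrix without a zero column, let $\boldsymbol c$ be positive, and let cells with equal columns be merged.
\begin{enumerate}[(i)]
\item Model (\ref{model}) for probabilities has a rational MLE if and only if it is a tour model or an exceptional model.
\item Model (\ref{model}) for intensities has a rational MLE if and only if it has the overall effect and the corresponding model for probabilities is a tour model.
\end{enumerate}
\end{theorem}

Here, models are compared as sets of distributions, so the choice of parameterization plays no role. The proof is completed in Section \ref{classif}.

\section{Recovering the network from the estimate}\label{binary}

A rational model is called \emph{binary} if all its Horn forms are two-valued and, in case its rank is one, it has a single cell. Tour models are binary, by (\ref{tourMLE}). This section proves the converse.

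By Lemma \ref{faces}(iii), the positive forms of a binary model take the values $0$ and $1$. They will be written as $\ell_e$, $e\in E$. Each negative form is $-mn$, where $n$ takes the values $0$ and $1$. Listing every such $n$ exactly $m$ times gives forms $n_v$, $v\in V$, with $\sum\ell_e=\sum n_v$. Let $E^G$ and $V^G$ be the indices of the forms that vanish on the face $G$. For later use, the next lemma is stated under a weaker assumption.

\begin{lemma}\label{count}
Suppose that the Horn forms of a rational model of rank $d\ge2$ can be listed as above, with $\ell_e$ and $n_v$ taking only the values $0$ and $1$ on the cells in the boundary of $C$. Then
$$|E^G|-|V^G|=\operatorname{codim}G\quad(0\ne G\ne C),\qquad |E|-|V|=d-1,$$
and no cell lies in the interior of $C$.
\end{lemma}

\begin{proof}
The first formula holds for facets. Let $G\ne0$ be a facet of a proper face $G'$. By Lemma \ref{faces}(ii), some cell $a\in G'$ has $\rho_G(a)=1$. The listed forms that vanish on $G$ but not on $G'$ are equal to $1$ at $a$. So the left-hand side is larger by one for $G$ than for $G'$. The second formula follows by taking a ray for $G$, since equally many $\ell_e$ and $n_v$ are non-zero on it.

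By (\ref{product}),
$$\prod_vn_v\cdot\Big(1-\sum_{a\in\partial C}p_a\Big)=\prod_v n_v\cdot\sum_{a\notin\partial C}p_a$$
is a homogeneous polynomial of degree $|V|$. The right-hand side vanishes on each of the $|E|$ hyperplanes $\ell_e=0$. Since $|E|>|V|$, it is zero, and so there is no interior cell.
\end{proof}

Faces and figures of binary models are binary, by Lemma \ref{faces}. Applying Lemma \ref{count} to the faces shows that the cells of a binary model correspond one-to-one to the extreme rays of $C$.

Identify $t\in L$ with $(\ell_e(t))\in\mathbb R^E$, so that $C=L\cap\mathbb R^E_{\ge0}$, and identify subsets of $E$ with their indicator vectors. A cell $a$ is then a subset of $E$. The set $V(a)=\{v:n_v(a)=1\}$ has the same size as $a$. An index $v$ is called \emph{global} if it lies in every $V(a)$, and \emph{local} otherwise.

\begin{proposition}\label{structure}
For a binary model of rank $d\ge2$, there are sets $I_v,O_v\subseteq E$, $v\in V$, and $V_0\subseteq V$ with the following properties.
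\begin{enumerate}[(i)]
\item $\sum_{e\in I_v}\ell_e=\sum_{e\in O_v}\ell_e=n_v$, and the vectors $O_v-I_v$ span the linear relations among the $\ell_e$.
\item For a cell $a$, draw on the vertex set $a$ one edge for each $v\in V(a)$, from the element of $I_v\cap a$ to the element of $O_v\cap a$. This digraph is connected, every vertex has exactly one incoming edge, and the edges of its unique cycle are those in $V_0\cap V(a)$.
\item If there are global indices, one of them, $v_0$, satisfies $I_v=O_{v_0}$ for all global $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is by induction on $d$. Let $m$ be the number of global indices.

\smallskip
\emph{Step 1: local relations.} Let $G\ne0$ be a face of codimension at least two, and let $v_1,\dots,v_k$ be the indices for which $n_v$ has zero face exactly $G$. The global indices of the figure at $G$ are these and one more, which comes from $\rho_G$. By induction, there are disjoint sets $O_0,\dots,O_k\subseteq E^G$, on each of which the $\ell_e$ add up to $\rho_G=n_{v_1}=\dots=n_{v_k}$. Put
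$$K_{v_i}=O_i,\qquad K'_{v_i}=O_0,\qquad r_{v_i}=K_{v_i}-K'_{v_i}.$$
This defines $K_v$, $K_v'$ and $r_v$ for every local $v$.

By (i) and (iii) for the figure, the relations among the $\ell_e$, $e\in E^G$, are spanned by the $r_{v_i}$ and by relations supported on sets $E^{G'}$ with $G'\supsetneq G$. Descending induction on $G$ shows that they are spanned by the $r_v$, $v\in V^G$. By Lemma \ref{count}, these vectors form a basis.

\smallskip
\emph{Step 2: the graph of a cell.} Let $\Gamma_a$ be the graph on $a$ in which each local $v\in V(a)$ joins the element of $K_v\cap a$ to that of $K'_v\cap a$. It has $|a|-m$ edges. For $v\notin V(a)$, the sets $K_v$ and $K_v'$ do not meet $a$.

Let $\tilde L\supseteq L$ be the orthogonal complement of all the $r_v$. By Step 1 for the ray of $a$, every vector in $\tilde L$ agrees outside $a$ with a vector in $L$. The vectors in $\tilde L$ supported on $a$ are spanned by the components of $\Gamma_a$, and those in $L$ are the multiples of $a$. Hence $\Gamma_a$ has
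$$\kappa=\dim\tilde L-\dim L+1$$
components, for every $a$. The only linear relation among their images in $\tilde L/L$ is that they add up to zero.

\smallskip
\emph{Step 3: the case $\kappa\ge2$.} Let $a$ and $a'$ be adjacent. A component of $\Gamma_{a'}$ agrees outside $a$ with a vector of $L$ supported on $a\cup a'$, that is, with a combination of $a$ and $a'$. So its indicator is constant on $a'\setminus a$. Therefore $\kappa-1$ components of $\Gamma_{a'}$ lie in $a$. They are unions of components of $\Gamma_a$ and do not cover $a$, so they are themselves components of $\Gamma_a$.

It follows that the $\kappa$ images in $\tilde L/L$ are the same for all cells, and they can be used to label the components as $T_1(a),\dots,T_\kappa(a)$. An element $e$ has the same label in two adjacent cells that contain it. By connectedness, it has the same label in all cells that contain it. This partitions $E$ into $E_1,\dots,E_\kappa$.

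For $t\in L$, the image of $t|_{E_1}$ in $\tilde L/L$ is a multiple $\omega(t)$ of the first label, and $\omega$ is an overall effect. Any vector $T_1(a_1)+\dots+T_\kappa(a_\kappa)$ lies in $C$ and has $\omega=1$. It is a 0-1 vector and a convex combination of cells, so it is a cell. Thus the components can be chosen independently. In particular, since $n_v\le1$, each local $v$ has $K_v\cup K'_v$ within a single $E_i$.

Let $m_i\le1$ be the number of vertices minus the number of edges in the $i$-th component. It does not depend on the cell, because $\sum m_i=m$. Fixing all other components gives a proper face of rank at least two. On this face, the forms belonging to $E_i$ remain non-constant and do not merge, while the remaining forms merge to $-m_i\omega$. By Lemma \ref{faces}(iv), $m_i=1$. So $m=\kappa$, and each of these faces has exactly one global index.

Apply the induction hypothesis to these $\kappa$ faces, and identify their global indices with the $m$ global indices of the model. Keep all the sets obtained, except that $I_v$ is replaced by $O_{v_0}$ for every global $v$, with one fixed global $v_0$. Put $V_0=\{v_0\}$. The new relations say that the $\kappa$ factors have equal totals, so all the relations together cut out $L$. Properties (i)--(iii) follow.

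\smallskip
In the remaining cases $\Gamma_a$ is connected, and so $m\le1$. If the edge $v$ is a bridge of $\Gamma_a$, let $S_v(a)$ and $S'_v(a)$ be its two sides, meeting $K_v$ and $K_v'$, respectively. If $v$ is a bridge in both $\Gamma_a$ and $\Gamma_{a'}$, then
\begin{equation}\label{glue}
S_v(a)+S_v'(a')\in C,
\end{equation}
because this vector is non-negative and lies in $\tilde L=L$.

\smallskip
\emph{Step 4: the case $\kappa=1$, $m=1$.} Every $\Gamma_a$ is a tree. The overall effect is interior to the dual cone, so $\omega=\sum y_e\ell_e$ with all $y_e>0$. Applying $\omega\ge n_v$ to (\ref{glue}) gives $y(S_v(a))\ge y(S_v(a'))$. By symmetry, the $y$-weight of $S_v(a)$ does not depend on $a$.

Let $O_v$ be one of $K_v,K_v'$ whose side has weight at most $1/2$, and let $I_v$ be the other. A vertex with two incoming edges would lie outside two disjoint sets of weight at least $1/2$, which is impossible. So exactly one vertex of each tree has no incoming edge. For the global index $v_0$, let $O_{v_0}=I_{v_0}$ consist of the elements that lie in no other $O_v$, and put $V_0=\{v_0\}$.

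\smallskip
\emph{Step 5: the case $\kappa=1$, $m=0$.} Every $\Gamma_a$ has exactly one cycle. By Lemma \ref{count}, the $|V|$ vectors $r_v$ span a space of dimension $|V|-1$. Hence $\sum\mu_vr_v=0$ for some $\mu\ne0$. Let $V_0$ be the support of $\mu$, and interchange $K_v$ and $K'_v$ where necessary to make $\mu$ non-negative.

The restriction of $\mu$ to $V(a)$ is a circulation on $\Gamma_a$. It is not zero, since the $r_v$ with $v\notin V(a)$ are independent. So the cycle of $\Gamma_a$ consists of $V_0\cap V(a)$, and it becomes a directed cycle on setting $O_v=K_v$ and $I_v=K_v'$ for $v\in V_0$.

An index $v\notin V_0$ is always a bridge. Suppose that its side without the cycle is $S_v(a)$ in one cell and $S'_v(a')$ in another. Then (\ref{glue}) is a non-zero point of $C$ at which all $n_w$, $w\in V_0$, vanish. This is impossible, because every $V(a)$ meets $V_0$. So $O_v$ can be chosen on the side without the cycle in all cells at once, and (ii) holds.
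\end{proof}

\begin{theorem}\label{bintour}
Every binary model is a tour model. If it has the overall effect, the network can be chosen with a single main node.
\end{theorem}

\begin{proof}
A model of rank one is given by a loop. Otherwise, use Proposition \ref{structure}. Take $V$ as the nodes, $V_0$ as the main nodes and $E$ as the arcs. The tail of $e$ is the unique $v$ with $e\in O_v$, and its heads are the $v$ with $e\in I_v$. By part (ii), this is a network in which every cell is a tour. Every arc lies in a cell.

Let $s$ be a non-negative integer vector that satisfies the relations in part (i), and whose main arcs form one directed cycle, each with multiplicity one. Then $s$ is a cell. Indeed, $s$ lies in $C$, so it is a non-negative combination of cells. These all have the same main cycle as $s$, so the combination is convex. An integer convex combination of 0-1 vectors is one of them.

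The \emph{branch} of a cell at an auxiliary node is the set of its arcs reachable from that node. By the above, replacing a branch by the branch of another cell at the same node gives a cell. If an arc leads from an auxiliary node $v$ to $w$, take a cell containing it and insert a largest branch at $w$. This shows that the largest branch at $v$ is strictly larger than the largest branch at $w$, and (N1) follows.

Given a tour, put $s_e=1$ on its cycle. Going through its auxiliary nodes $v$ in order, give the arc chosen at $v$ the value $\sum_{e\in I_v}s_e$. The resulting vector is a cell, and in particular a 0-1 vector. So every tour is a cell, and (N3) holds.

Suppose that two main cycles are disjoint. Extend them to tours $a$ and $a'$, making the same choice at every auxiliary node they share. Then $|a\cap a'|=|V(a)\cap V(a')|$, and so $\rho_G(a')=0$ for the ray $G$ of $a$. This contradicts Lemma \ref{faces}(ii), and (N2) holds.

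The $\ell_e$ span $L^*$, so the given model and the tour model have the same row space. By (\ref{product}), $p_a(t)$ is a constant multiple of (\ref{tourMLE}). Both tend to $1$ as $t\to a$, so they are equal. Two models with the same row space and a common distribution coincide. The last claim follows from Lemma \ref{faces}(iv) and Steps 3 and 4 above.
\end{proof}

\section{Rational estimates in relational models}\label{classif}

A face of a rational relational model is again rational and relational, so the classification proceeds by induction on the rank. The first lemma settles the lowest ranks.

\begin{lemma}\label{low}
A rational relational model of rank at most three is saturated, or is independence in a $2\times2$ table, or is a core. In particular, it is binary or a core. It has two cells if its rank is two, and at most four if its rank is three.
\end{lemma}

\begin{proof}
In rank two, the only non-saturated polynomial is, after rescaling, $y+x(1+cy)$. On the model, $x=R(y)=(1-y)/(1+cy)$, and for $t=(1,r)$ the likelihood equation is $r=-yR'(y)/R(y)$. If $y$ were rational in $r$, the right-hand side would have degree one. But it has a pole at each non-zero root or pole of $R$, and there are two of these.

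In rank three, all boundary cells are therefore extreme. With three rows as coordinates, the cells are among the unit vectors $e_i$, the vectors $e_{ij}=e_i+e_j$ and the vector $\boldsymbol1$. Only $\boldsymbol 1$ can be interior, and no triple $e_i,e_j,e_{ij}$ occurs. Modulo $\boldsymbol1$, the other six vectors form a regular hexagon. Suppose that the model is not saturated. Up to symmetry, the possibilities are as follows.

If $\boldsymbol1$ is an extreme cell, the other cells are three consecutive vertices of the hexagon, hence $e_{12},e_1,e_{13}$. Otherwise, if there are more than three cells besides $\boldsymbol 1$, they are $e_2,e_3,e_{12},e_{13}$ or $e_1,e_{12},e_{13},e_{23}$. If there are exactly three, then $\boldsymbol 1$ is an interior cell, and they are $e_1,e_2,e_3$ or $e_{12},e_{13},e_{23}$. After rescaling, and a change of rows in the first case, the polynomial is either
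$$y+z+x\,h(y,z),\qquad h=y+cz,\quad y+cz+c'yz\quad\text{or}\quad 1+cyz,$$
with positive constants, or
$$yz+x(c+y+z+c'yz),\qquad c,c'\ge0,\quad c+c'>0 .$$

In the first group, $h=y+z$ gives independence. In all other cases, $h(y,1-y)$ has a simple root $y_0\ne0,1$. For every $x$, the point $(x,y_0,1-y_0)$ satisfies $f=1$, and there
$$\sum_a p_aa=\big(0,\;y_0(1+xh_y),\;(1-y_0)(1+xh_z)\big),\qquad h_y\ne h_z .$$
For generic $x$, no Horn form other than $t_1$ vanishes at this vector, so the rational function $\hat x$ is zero there. However, $\hat x(\sum p_aa)=x$ holds on the positive part of the irreducible surface $f=1$, and hence wherever it is defined on that surface. This is a contradiction.

In the second group, take $t=(1,r,r)$. By uniqueness $y=z$, and the argument used in rank two applies with
$$R(y)=\frac{1-y^2}{c+2y+c'y^2}.$$
The root $y=1$ must be the only non-zero root or pole. This forces $c+c'=2$ and $cc'=0$, which gives the two cores.
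\end{proof}

The next lemma shows that the cores are the only minimal obstructions to being binary.

\begin{lemma}\label{nocore}
A rational model of rank at least four whose proper faces are all binary is binary.
\end{lemma}

\begin{proof}
Every boundary cell is extreme. By Lemma \ref{cancel}(ii), applied to two-dimensional faces, a Horn form takes at most one non-zero value on two adjacent cells. By connectedness, it takes only one non-zero value on all boundary cells. In view of Lemma \ref{count}, it remains to show that this value is $1$ for the positive forms.

Suppose that the form of a facet $G$ is $k\varphi$, where $k\ge2$ and $\varphi$ takes the values $0$ and $1$ on the boundary cells. Let $G_1$ be an adjacent facet, with its form $\varphi_1$ normalized in the same way. In the binary model on $G_1$, the Horn form of $G\cap G_1$ is $\varphi$. So some negative Horn form $-(\alpha\varphi+\alpha'\varphi_1)$, with $\alpha,\alpha'>0$, vanishes on $G\cap G_1$. As it takes only one non-zero value on the boundary cells, $\alpha=\alpha'$, and every boundary cell lies in $G$ or in $G_1$. This negative form is therefore unique, and it equals $-(k-1)(\varphi+\varphi_1)$.

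An extreme cell $a\notin G$ thus lies in every facet adjacent to $G$. Let $H$ be a face of codimension two in $G$. It is non-zero, and it lies in two facets $G_1,G_2$ adjacent to $G$. Both contain $a$, so $C$ modulo $H$ is a cone over a triangle, and no further facet contains $H$. Hence
$$\rho_H(a)\le k-2(k-1)\le0,$$
which contradicts Lemma \ref{faces}(ii).
\end{proof}

It remains to determine the models that have a core as a face. Rank four is treated first.

\begin{lemma}\label{four}
A rational relational model of rank four with a core face is exceptional. Moreover, choose three rows that restrict to $t_1,t_2,t_3$ on the core, and let $w$ in (\ref{first}) be annihilated by them. If the core is $\Phi_2$, then (\ref{first}), as a function on the plane $u_1+u_2+u_3=1$, is proportional to one of
\begin{equation}\label{list}
u_i(1-u_i)\ \ (i=1,2,3),\qquad (1-u_1)^2,\qquad u_2^2,\qquad u_3^2 .
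\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ be the form of the core facet. Every row restricts to $0$ or to some $t_i$ on the core. Hence a fourth independent row, or its difference from one of the three chosen rows, is $\pm\ell$, and $\ell$ takes the values $0$ and $1$. In these coordinates,
$$f=\Phi(x_1,x_2,x_3)+y\,h(x_1,x_2,x_3),$$
where $\Phi$ is the core and $h\ne0$ is multi-affine with non-negative coefficients. Let $Q=h/\gamma$ be the function (\ref{first}) on the plane. Steps 1 and 2 do not use the signs of the coefficients, so by (\ref{invol}) it is enough to carry them out for $\Phi_1$.

\smallskip
\emph{Step 1: the factors of $Q$.} Put $v_i=1+x_i$ and expand $h=\sum_Sh_S\prod_{i\in S}v_i$. By (\ref{plane}),
\begin{equation}\label{Q}
Q=\sum_Sh_S\prod_{i\notin S}(1-u_i).
\end{equation}
A non-zero linear form in $t_1,t_2,t_3$ is a polynomial on the plane that vanishes at the three unit points, and so it has degree exactly two. The exponents in (\ref{first}) add up to one. Therefore $Q$ has degree exactly two, and each of its linear factors vanishes at a unit point.

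\smallskip
\emph{Step 2: the singular point of the core persists.} One has
$$1-\Phi_1=v_1v_2+v_1v_3+v_2v_3-2v_1v_2v_3,$$
so the surface $\Phi_1=1$ is singular at $x^*=(-1,-1,-1)$. The rational function $\hat x$ of the core takes the value $x^*$ on the conic $t_i=s_i^2$, where $s_1+s_2+s_3=0$. Let $t^0$ be a generic point of this conic in the hyperplane $\ell=0$.

No other Horn form vanishes at $t^0$. So the rational functions $\hat x_i$ and $\hat y/\ell$ of the whole model are regular and non-zero there. The function $\gamma$ is regular at $t^0$ and vanishes there, but it does not vanish identically on $\ell=0$. Hence $\gamma$ has complex zeros with $\ell\ne0$ arbitrarily close to $t^0$. By (\ref{birch}), these give singular points of $f=1$, with $y\ne0$, arbitrarily close to $(x^*,0)$. The singular locus thus contains an irreducible curve through $(x^*,0)$ on which $y$ is not constant. On this curve,
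$$h=0,\qquad\Phi_1=1,\qquad\nabla\Phi_1=-y\,\nabla h .$$
Let $Z$ be its projection to the $x$-space. There are three cases.

If $Z$ is the point $x^*$, then $h$ and $\nabla h$ vanish at $x^*$. By (\ref{Q}), the degree of $Q$ is at most one, contrary to Step 1.

If $Z$ is a curve in a plane $v_i=0$, then up to symmetry it is dense in the line $v_2=v_3=0$. There $\nabla\Phi_1$ is proportional to $(0,1,1)$. So $h_\emptyset=h_1=0$, $h_2=h_3$ and $h_{12}=h_{13}$. By (\ref{Q}), $Q$ depends only on $u_1$. By Step 1, each of its two factors is $u_1$ or $1-u_1=u_2+u_3$.

Otherwise, $Z$ gives a curve in the plane along which $Q$ and its differential vanish. Then $Q$ is a multiple of the square of a linear factor.

Altogether, $Q$ is proportional to $u_i(1-u_i)$ or to $(\lambda u_i+\mu u_k)^2$, with $i\ne k$ and real $\lambda,\mu$.

\smallskip
\emph{Step 3: signs.} The function $Q$ determines $h$ up to a multiple of $1-\Phi$. Write $h=\kappa h_0+\nu(1-\Phi)$, with $\kappa\ne0$ and with $h_0$ as specified below.

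For $u_i(1-u_i)$, take $h_0=x_i\partial_i\Phi$. The constant term and the product of the other two variables have the coefficients $\nu$ and $-\nu$. So $\nu=0$.

For $\Phi_1$ and $(\lambda u_2+\mu u_3)^2$, take
$$h_0=\lambda^2x_2+\mu^2x_3+2\lambda\mu\,x_2x_3-(\lambda-\mu)^2x_1x_2x_3 .$$
The coefficients of $1$ and $x_1x_2$ give $\nu=0$, and then $\lambda=\mu$. So $h$ is proportional to $\partial_1\Phi_1$. The other pairs of indices are symmetric.

For $\Phi_2$, the polynomials $h_0$ are obtained from (\ref{invol}). For $(\lambda u_1+\mu u_2)^2$,
$$h_0=-\lambda^2x_1x_2x_3+\mu^2x_3-2\lambda\mu\,x_1x_3+(\lambda-\mu)^2x_1 .$$
If $\lambda\ne0$, then $\kappa<0$, $\mu=0$ and $\nu\ge0$, which makes the coefficient of $x_1$ negative. The pair $u_1,u_3$ is symmetric. So only $(\lambda u_2+\mu u_3)^2$ remains, with
$$h_0=\lambda^2x_3+\mu^2x_2+2\lambda\mu+(\lambda-\mu)^2x_1 .$$
Here $\kappa>0$ and $\nu\le0$. If $\nu<0$ and, say, $\mu\ne0$, then the face $t_3=0$ contains the five cells $x_1$, $x_1x_2$, $yx_1$, $yx_2$, $yx_1x_2$, contrary to Lemma \ref{low}. So $\nu=0$. The face $t_2=t_3=0$ has at most two cells, and hence $\lambda\mu(\lambda-\mu)=0$. Thus $h$ is proportional to some $\partial_i\Phi_2$, and $Q$ is in the list (\ref{list}).

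In every case, after rescaling $y$, the polynomial $f$ arises from $\Phi$ by replacing one variable $x_i$ by $x_i(1+y)$ or by $x_i+y$. So the model is exceptional.
\end{proof}

The last lemma extends this conclusion to all higher ranks.

\begin{lemma}\label{high}
Let a rational relational model of rank $d\ge5$ have a core face, and let every proper face be binary or exceptional. Then the model is exceptional.
\end{lemma}

\begin{proof}
Every proper face that contains a core face is exceptional. Whenever one exceptional face contains another, the three mixed forms of the larger restrict to those of the smaller, because all other Horn forms are two-valued.

For a core face $H$, let $\xi_1,\xi_2,\xi_3$ be the basis of its span dual to $t_1,t_2,t_3$. A linear form is called \emph{pure on $H$} if it is non-zero on at most one $\xi_i$. Rows are pure on $H$. By Lemma \ref{cancel}(ii), every Horn form is either pure on $H$ or \emph{mixed on $H$}, that is, it restricts to a non-zero multiple of a mixed form of $H$.

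Let $G\supset H$ be a face of rank four. One of its three factors has two cells. The two positive forms of this factor and their sum are rows of $G$, so one of the two vanishes on $H$. Hence $G$ has a second core face $H'$, whose basis arises by replacing one $\xi_i$ by a vector $\xi_i'$. The faces $H$ and $H'$ will be called \emph{neighbors}.

\smallskip
\emph{Step 1: if $b$ is mixed on $H$, then $b(\xi_i')=b(\xi_i)$.} The form $b$ is non-zero on the two common basis vectors, so it is mixed on $H'$, and $b(\xi'_i)=\pm b(\xi_i)$. Suppose that the sign is minus. Then $b|_G$ is neither two-valued nor proportional to a mixed form of $G$. For $d\ge6$, this contradicts Lemma \ref{cancel}(ii).

Let $d=5$, so that $G$ is the facet of a form $\ell$. Since $b$ keeps its sign on $C$, the lists of mixed forms show that the core is $\Phi_2$ and, up to symmetry, $i=2$. After exchanging $H$ and $H'$ if necessary, $b$ is proportional to $t_1-t_2+t_3$ on $H$ and to $t_1+t_2+t_3$ on $H'$.

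Choose two rows that restrict to $t_1$ and $t_3$ on $H$. Being pure on $H'$, they vanish on $\xi_2'$. Take $w$ in (\ref{first}) annihilated by both. Evaluate (\ref{first}) at
$$t_1\xi_1+t_2\big((1-\tau)\xi_2+\tau\xi_2'\big)+t_3\xi_3,$$
with $t_1,t_2,t_3$ parameterized by the plane, and with $\tau$ and $u_2$ fixed and generic. Along this line, $\beta_G(\xi_2)$ and $\beta_G(\xi_2')$ are constant. So the sum in (\ref{first}) is multi-affine in $x_1$ and $x_3$, and, as in (\ref{Q}), the left-hand side is a polynomial in $u_1$.

Every Horn form is pure on both $H$ and $H'$ or mixed on both. So the right-hand side is, up to a constant,
$$\big((1-\tau)u_1-\tau u_3\big)^{\alpha}\big(\tau u_1-(1-\tau)u_3\big)^{\alpha'}
u_1^{k_1}(1-u_1)^{k_2}u_3^{k_3}(1-u_3)^{k_4}.$$
The six factors have distinct roots, so all exponents are non-negative. The first factor comes from the forms proportional to $b$ on $G$. These cancel on $G$, and Lemma \ref{cancel}(i) gives $\alpha>0$.

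Adding multiples of $\xi_2$ and $\xi_2'$ to $w$ changes (\ref{first}) only by a factor that is constant on the line. So $w$ may be taken to be a positive multiple of the vector used in Lemma \ref{four} for the other facet through $H$. The forms that vanish on $H$ are constant on the line. Hence, at $\tau=0$, the product above is proportional to a positive power of a member of (\ref{list}). The same holds at $\tau=1$, using the other facet through $H'$. At $\tau=0$ the product contains $u_1$, so $k_2>0$. At $\tau=1$ it contains $u_3$, so $k_2=0$. This is a contradiction.

\smallskip
\emph{Step 2: a projection onto the core.} The faces of rank four through $H$ span $L$. By Step 1, there is thus exactly one Horn form over each mixed form of $H$. Write these three Horn forms as the mixed forms in $\omega_1,\omega_2,\omega_3\in L^*$, and put $\pi=(\omega_1,\omega_2,\omega_3)$. Let $\mathcal H$ be the set of core faces reachable from $H$ by passing to neighbors. On each of them, $\pi$ gives the coordinates $t_1,t_2,t_3$, and all other Horn forms are pure.

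Fix $\bar t$ in the interior of the cone $K$ of the core, and let $\Pi=C\cap\pi^{-1}(\bar t)$. Each face in $\mathcal H$ meets $\Pi$ in a vertex. The edges of $\Pi$ at this vertex lie in the faces of rank four through that core face, so they are bounded and end at its neighbors. The graph of a pointed polyhedron is connected. Therefore $\Pi$ is a polytope whose vertices correspond to $\mathcal H$.

\smallskip
\emph{Step 3: three blocks.} Let $L_i$ be the span of the vectors $\xi_i$ of all faces in $\mathcal H$. Consider a row, or a Horn form other than the three mixed ones. If it is non-zero on two neighbors, it is non-zero on basis vectors with the same index $i$. The vertices of $\Pi$ where it is non-zero are connected. So it vanishes on two of the spaces $L_i$, and it will be said to belong to the third. Since the rows separate points,
$$L=L_1\oplus L_2\oplus L_3 .$$

Let $C_i\subset L_i$ be the pointed cone cut out by the rows and positive Horn forms that belong to $L_i$, and let $P_i=C_i\cap\{\omega_i=1\}$. Then $\Pi=\prod_i\bar t_iP_i$. So $P_i$ is a polytope whose vertices are the vectors $\xi_i$, and it generates $C_i$. It follows that $C$ consists of the points of $C_1\oplus C_2\oplus C_3$ that are mapped into $K$ by $\pi$.

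\smallskip
\emph{Step 4: identification.} For $k\ne i$ and a fixed $\xi_k$, the cone over $P_i+\xi_k$ is a proper face of $C$. It has an overall effect, so it is not exceptional. Hence it is binary and, by Theorem \ref{bintour}, a tour model. Project it to $L_i$, and let $g_i$ be its polynomial. Apart from a multiple of $\omega_i$, its Horn forms are the Horn forms that belong to $L_i$.

Let $\Phi$ be the core. The Horn forms of $\Phi(g_1,g_2,g_3)$ and of $f$ can differ only in multiples of the $\omega_i$. Both sets add up to zero, so they are equal. By (\ref{product}), the two estimates of $\beta$ differ by a constant. After rescaling the variables, the irreducible polynomials $1-f$ and $1-\Phi(g_1,g_2,g_3)$ thus vanish on a common piece of hypersurface. They have the same constant term, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Sufficiency was shown in Section \ref{families}. Conversely, by induction on the rank, every rational relational model is binary or exceptional. For rank at most three, this is Lemma \ref{low}. For higher rank, Lemma \ref{nocore} applies if there is no core face, and Lemma \ref{four} or \ref{high} applies if there is one. Binary models are tour models by Theorem \ref{bintour}.

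(ii) The MLE of the intensities satisfies $\sum\hat\delta_aa=t$, so $\langle d\beta,t\rangle=d\sum\hat\delta_a$. Suppose that it is rational. The differential of a rational function has no residues. Hence the proof of Lemma \ref{horn} again gives (\ref{product}), except that the sum $\omega$ of the forms need not vanish. The function $\hat\delta_a$ is homogeneous of degree $\omega(a)$, and thus
$$\sum_a\epsilon^{\omega(a)}\hat\delta_a(t)\,a=\epsilon t\qquad\text{for all }\epsilon>0 .$$
Applying a form that is positive on all cells shows that $\omega(a)=1$ for every $a$. So the overall effect is present. In that case, the estimated intensities are the estimated probabilities multiplied by the observed total, and (i) applies. Exceptional models have no overall effect, and the claim follows.
\end{proof}

Two consequences are worth recording. The first concerns the usual situation, in which a cell is determined by the features it possesses. The second says when iterative scaling cannot be avoided.

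\begin{corollary}
\begin{enumerate}[(i)]
\item If $\boldsymbol c=\boldsymbol1$ and the columns of $\mathbf A$ are distinct, the model for probabilities has a rational MLE if and only if $\mathbf A$ has the same row space as the incidence matrix of arcs against tours of an admissible network.
\item Let a relational model be outside the list in Theorem \ref{main}. Then, for any algorithm that uses only arithmetic operations and comparisons, the data for which it reaches the MLE in finitely many steps have Lebesgue measure zero.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The four cells of a core face have a generalized odds ratio equal to $4$. Under the assumptions, all generalized odds ratios equal $1$, so the model is not exceptional.

(ii) The algorithm has countably many finite runs, and each returns a rational function of the data. An analytic function that agrees with a rational function on a set of positive measure is rational.
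\end{proof}

Model matrices with entries larger than one are not covered by Theorem \ref{main}. The examples of \citet{KK} show that they admit further curved models with a rational MLE, and their classification is not attempted here.

\end{document}
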